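# No Adversary Matches the Multiclass SVM: The Sample Complexity of Regularizing by Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary SVM is the minimax strategy against an adversary who randomly perturbs the training points. We determine how well multiclass hinge loss minimization can generalize when this adversary may be designed freely. With $L$ labels and comparators of Frobenius norm $B$, the standard multiclass SVM needs $O(B^2)$ examples. We show that the best adversary needs $B^2+BL$ examples, up to logarithmic factors, until this number saturates at $e^{\Theta(B^2)}$. The lower bound concerns classification error on clean data. It covers stochastic and deterministic perturbations that depend arbitrarily on the point and its label, and a version of it survives cross-validation of the perturbation size. The upper bound is attained by a new stochastic adversary, which is exactly equivalent to penalizing the smallest ellipsoid around the weight vectors.

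## 1 Introduction

Robust optimization offers a way to derive regularizers. One asks the classifier to do well on perturbed copies of the training points, and a penalty on the weights appears. Livni, Crammer and Globerson [11] gave a particularly clean example. Their adversary replaces each point by a random point with the same mean and a prescribed expected displacement. With two labels, the minimax strategy is the SVM. With more labels they obtain the penalty $\max_y\|w_y\|$, whereas the standard multiclass SVM [5] uses the Frobenius norm. They suggested that their penalty might be the better measure of complexity, and left open how it generalizes and what other perturbations can achieve.

Behind these questions lies a basic one: can robustness do the statistical work of regularization? A negative answer for one adversary says little, since another may do better. We therefore optimize over all adversaries. The table gives the number of examples needed to compete, at constant accuracy, with classifiers of Frobenius norm $B$. The middle rows omit logarithmic factors and assume $\log L\le cB^2$.

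| Learner | Examples |
|---|---|
| Frobenius SVM, any number of labels (known) | $\Theta(B^2)$ |
| The $\ell_2$ adversary of [11] | at least $B^2L$ |
| The best adversary | $B^2+BL$ |
| The best adversary, unrestricted number of labels | $e^{\Theta(B^2)}$ |

Thus robustness can replace regularization only while $L$ is at most about $B$. With many labels it is exponentially worse.

The reason is geometric. The Frobenius norm charges each label separately. A perturbed point only meets its highest scoring competitor, so many labels can share one charge. We first show that an adversary which does not underfit must be weak in every direction. We then show that against such an adversary, many rare labels can afford to memorize their examples together.

## 2 Problem Formulation

An example is a pair $z=(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{1,\dots,L\}$. Vector norms are Euclidean. A classifier is a matrix $W$ with rows $w_1,\dots,w_L$. Its margin and hinge loss are

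$$m_W(x,y)=\min_{a\ne y}(w_y-w_a)\cdot x,\qquad \ell(x,y;W)=(1-m_W(x,y))_+=\max_a\big[\mathbf 1_{a\ne y}+(w_a-w_y)\cdot x\big].$$

For a distribution $P$ over examples, put

$$\mathrm{err}(W)=P(m_W\le0),\qquad \mathrm{OPT}_B(P)=\min_{\|W\|_F\le B}E_P\,\ell(x,y;W).$$

Ties count as errors. Breaking them at random would reduce the error by a factor of at most two. Given $n$ independent examples, the Frobenius SVM with a coefficient depending only on $B$ and $n$ satisfies

$$E\,\mathrm{err}(W)\le \mathrm{OPT}_B(P)+O(B/\sqrt n)\tag{1}$$

for all $d$, $L$ and $P$ [16, Corollary 17.1].

An **adversary** assigns to each example a nonempty set $\mathcal S(x,y)$ of distributions on $\mathbb R^d$ with finite first moment. We only require that it never helps the learner:

$$G_{x,y}(W):=\sup_{p\in\mathcal S(x,y)}E_{\bar x\sim p}\,\ell(\bar x,y;W)\ \ge\ \ell(x,y;W)\quad\text{for all }W.\tag{2}$$

By Jensen's inequality, Eq. 2 holds as soon as one member of $\mathcal S(x,y)$ has mean $x$. This covers all the adversaries of [11], unbiased noise such as input dropout, and every deterministic perturbation set containing the original point. The adversary may depend on $n,B,L,d$, but not on $P$. Given a sample $z_1,\dots,z_n$, the learner minimizes

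$$F(W)=\frac1n\sum_iG_{z_i}(W).\tag{3}$$

Note that $F(0)=1$. Following [11], we write $\mathrm{RSVM}_2(\sigma)$ for the adversary defined by $E\bar x=x$ and $E\|\bar x-x\|=\sigma$.

Call $W$ **accurate** if $\mathrm{err}(W)<1/10$. An adversary **fails on** $P$ if, with probability at least $9/10$ over the sample, no accurate $W$ minimizes $F$.

Let $n^*(B,L)$ be the least $n$ with the following property. In every dimension there are an adversary and a rule for choosing a minimizer of $F$ from the sample, such that the output is accurate with probability at least $2/3$ whenever $\mathrm{OPT}_B(P)\le1/100$. By Eq. 1 and Markov's inequality, the Frobenius SVM meets this standard with $O(B^2)$ examples.

## 3 Solving for the best adversary

We state the two main bounds and their consequence before proving them.

**Theorem 3.1.** *For every $\eta\in(0,1/100]$ there are $c,n_0>0$ such that the following holds. Suppose that $L\ge7$, $n\ge n_0$ and*

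$$(1+n/L)\sqrt{\log n}\le cB.$$

*Then there is a dimension $d=O_\eta((1+n/L)\log n)$ in which every adversary fails on some $P$ with $\mathrm{OPT}_B(P)\le\eta$. For $\mathrm{RSVM}_2(\sigma)$, with any $\sigma$, the weaker condition $\sqrt{(1+n/L)\log n}\le cB$ suffices.*

The matching upper bound uses the adversary

$$\mathcal S_{\rm ell}(x;\sigma)=\Big\{p:\ E_p\bar x=x,\quad E_p\|A(\bar x-x)\|\le\sigma\|A\|_F\ \text{ for all }A\in\mathbb R^{d\times d}\Big\}.$$

**Theorem 3.2.** *For every $\epsilon\in(0,1/2)$ there is $C$ such that the following holds. Suppose that $B\ge1$, $n,L\ge2$ and*

$$n/\log n\ge C\big(B^2+B\min\{L,e^{CB^2}\}\big).$$

*Then for every $d$ and $P$, with probability at least $9/10$, every minimizer of $F$ for $\mathcal S_{\rm ell}(\cdot\,;\epsilon/B)$ has $\mathrm{err}(W)\le\mathrm{OPT}_B(P)+5\epsilon$.*

**Corollary 3.3.** *There are absolute constants $c,C>0$ such that for all $B\ge C$ and $L\ge2$,*

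$$c\left(B^2+\min\Big\{\frac{BL}{\sqrt{\log(BL)}},\,e^{cB^2}\Big\}\right)\le n^*(B,L)\le\min\Big\{C(B^2+BL)\log(BL),\ e^{CB^2}\Big\}.$$

*Proof.* The upper bound is Theorem 3.2 with $\epsilon=1/100$. Minimizers exist, as noted in Sec. 3.4.

The term $B^2$ in the lower bound is standard. Let $x$ be uniform on the basis vectors in dimension $d=\lfloor B^2\rfloor$, and label these vectors at random by 1 or 2. Then $\mathrm{OPT}_B=0$. If $n\le d/2$, any learner errs on at least half of the unseen vectors with probability at least $1/2$.

This covers $L<7$ and $n<n_0$. For the remaining sample sizes below the stated minimum, Theorem 3.1 applies. □

### 3.1 Strong adversaries underfit

We begin with three lower bounds on the robust loss. First, Eq. 2 gives

$$G_{x,y}(W)-1\ge(w_a-w_y)\cdot x\qquad(a\ne y).\tag{4}$$

Second, let $p\in\mathcal S(x,y)$ have mean $\mu$, let $\Omega$ be a Borel set, and put $u=E_p[\bar x\mathbf 1_\Omega]$. Suppose $y\notin\{1,3\}$. Using competitor 3 on $\Omega$ and competitor 1 elsewhere gives

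$$G_{x,y}(W)-1\ge(w_1-w_y)\cdot\mu+(w_3-w_1)\cdot u.\tag{5}$$

Third, a **tie block** at $v$ consists of three examples with input $v$ and distinct labels. If they carry weights $q_a\in[0.9q,1.1q]$, then for any two of their labels $b,b'$,

$$\sum_aq_a\big(G_{v,a}(W)-1\big)\ge0.7q\,|(w_b-w_{b'})\cdot v|.\tag{6}$$

Indeed, let the three scores be $t_1\ge t_2\ge t_3$. By Eq. 4 the three values of $G-1$ are at least $t_2-t_1$, $t_1-t_2$ and $t_1-t_3$. Their weighted sum is at least $0.7q(t_1-t_3)$.

Call an adversary **$K$-gentle** if for every example $(x,y)$ and every $p\in\mathcal S(x,y)$,

$$E_p(w\cdot\bar x)_+\le K\max\{w\cdot x,\ \|w\|/B\}\quad\text{for all }w,\tag{7}$$

$$x\cdot E_p\bar x\ge1/K\quad\text{if }\|x\|\ge1/3.\tag{8}$$

**Lemma 3.4.** *Let $q=\eta/20$, $K=5/q^2$, $B\ge8/q^2$, $L\ge4$ and $n\ge n_0(\eta)$. An adversary that fails on no $P$ with $\mathrm{OPT}_B(P)\le\eta$ is $K$-gentle.*

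*Proof.* We use tests of the following form. Give masses $q_i\in[q^2/4,q]$ to at most four auxiliary examples $z_i$, and give the remaining mass to an example $z_0$. Suppose some $W^*$ with $\|W^*\|_F\le B$ has loss zero on $z_0$ and at most 4 on the others. Then $\mathrm{OPT}_B\le16q\le\eta$.

For $n\ge n_0$, with probability at least $9/10$ the empirical frequencies $\hat q_i$ of the auxiliary components lie in $[0.9q_i,1.1q_i]$. The adversary does not fail, so some such sample has an accurate minimizer $W$. Since $F(W)\le F(0)=1$,

$$m_W(z_0)>0\qquad\text{and}\qquad\sum_{i\ge0}\hat q_i\big(G_{z_i}(W)-1\big)\le0.\tag{9}$$

Fix $(x,y)$ and $p\in\mathcal S(x,y)$ with mean $\mu$. Rename the labels so that $y=4$, and put

$$\phi(u)=\max\{w\cdot u:\ \|w\|\le B,\ w\cdot x\le1\}\ \ge\ \|u\|.$$

For $u\ne0$, the *test for $u$* uses $z_0=(u/\phi(u),3)$. Row 3 of its comparator attains $\phi(u)$, and the other rows are zero. This comparator has loss zero on $z_0$. It has loss at most 2 on every $(x',y')$ with $y'\ne3$ and $\phi(x')\le1$, including $(x,y)$.

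*The mean is not too large.* Suppose $\mu\ne0$. Run the test for $\mu$ with the single auxiliary example $(x,y)$, of mass $q$. By Eq. 9, the number $\gamma=(w_3-w_y)\cdot\mu/\phi(\mu)$ is positive. The sum in Eq. 9 is at least $-\gamma+0.9q\,\phi(\mu)\gamma$. Hence $\phi(\mu)\le2/q$.

*Partial means are not too large.* Let $u=E_p[\bar x\mathbf 1_\Omega]\ne0$. Run the test for $u$ with $(x,y)$ of mass $q^2/4$, and a tie block at $q\mu/2$ with labels $y,1,2$ and masses $q$. The previous step shows that this block is allowed. Now $\gamma=(w_3-w_1)\cdot u/\phi(u)$ is positive.

By Eq. 6 the block contributes at least $0.35q^2|(w_1-w_y)\cdot\mu|$. This absorbs the first term of Eq. 5, whose weight is at most $0.275q^2$. The sum in Eq. 9 is therefore at least $-\gamma+0.225q^2\phi(u)\gamma$, so $\phi(u)\le K$. Taking $\Omega=\{w\cdot\bar x>0\}$ and rescaling $w$ proves Eq. 7.

*The mean is not too small.* Let $\|x\|\ge1/3$, and suppose $\|\mu\|\le q/2$. Take $z_0=(x,y)$ and the comparator whose only nonzero row is $w^*_y=x/\|x\|^2$. The auxiliary examples are $(x,1)$ and a tie block at $2\mu/q$ with labels $y,1,2$, all of mass $q$.

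The example $z_0$ contributes at least $-|(w_1-w_y)\cdot\mu|$, which the block absorbs. The example $(x,1)$ contributes at least $0.9q(w_y-w_1)\cdot x>0$. This contradicts Eq. 9, so $\|\mu\|>q/2$.

Write $\mu=\theta x+\delta$, where $\theta x$ is the projection of $\mu$ on the ray $\mathbb R_+x$. Then $\delta\cdot x\le0$ and $\delta\cdot\mu=\|\delta\|^2$, so $\|\delta\|\le\phi(\mu)/B\le q/4$. Thus $\theta\|x\|\ge q/4$, and $x\cdot\mu=\theta\|x\|^2\ge q/12\ge1/K$. □

A gentle adversary can do little besides rescaling its input. Write $\bar x=\theta x+\delta$, where $\theta x$ is the projection of $\bar x$ on $\mathbb R_+x$, and $\theta=0$ if $x=0$. For $B\ge1$,

$$E|w\cdot\delta|\le\frac{3K\|w\|}B,\qquad E\|\delta\|\le\rho:=\frac{4K\sqrt d}B,\qquad \|x\|\,E\theta\le K,\qquad E\theta\ge\frac1K\ \text{ if }\|x\|\ge\tfrac13.\tag{10}$$

For the first bound, apply Eq. 7 to $-x$ and to both signs of the component of $w$ orthogonal to $x$. The second follows from the first and the identity $\|\delta\|=\sqrt{\pi/2}\,E_Z|Z\cdot\delta|$ for a standard Gaussian vector $Z$. The last two follow from $\theta\|x\|^2=(x\cdot\bar x)_+$ and Eqs. 7 and 8.

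### 3.2 Gentle adversaries overfit

We now build one distribution on which all gentle adversaries fail. Fix $K\ge1$, $\nu\in(0,1/100]$ and an integer $r$ with $10^4/\nu\le r\le n$. Set

$$N=\lfloor n/r\rfloor,\qquad T=10^5(r+n/L),\qquad\kappa=\frac{\nu}{500K^2},\qquad d=\lceil8\kappa^{-2}T\log n\rceil.$$

Let $e,f$ be orthonormal and put $o=3(f-e)/7$. Draw $s_1,\dots,s_N$ independently and uniformly from the unit sphere. Cluster $j$ has center $o_j=o+s_j/7$, and $\|o_j\|>1/3$.

Form $k=\min\{N,\lfloor(L-4)/3\rfloor\}$ disjoint triples from the labels above 4. Distribute the clusters among the triples as evenly as possible. The distribution $P$ mixes three kinds of examples.

* **Main examples**, of total mass at least $2/3$, are $(o_j+\xi/7,\,1)$, with $j$ uniform and $\xi$ uniform on the unit sphere.
* **Rare examples**, of total mass $\nu$, are $(o_j,a)$, with $j$ uniform and $a$ uniform in the triple of cluster $j$.
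* **Extra examples** carry any remaining mass. There are at most seven, fixed before the $s_j$ are drawn. They have labels at most 4 and satisfy $e\cdot x\le\kappa\|x\|$.

Extra examples are needed only in Sec. 3.3. We use two standard facts about a coordinate $\xi_1$ of a uniform unit vector in dimension $d\geq3$: its density is at most $0.4\sqrt d$, and $Ee^{t\xi_1}\le e^{t^2/(2d)}$.

**Lemma 3.5.** *There is $c=c(K,\nu)>0$ such that the following holds if $L\ge7$ and $(r+n/L)\sqrt{\log n}\le cB$. With probability at least $0.99$ over the $s_j$ and the sample, no accurate $W$ minimizes $F$ for any $K$-gentle adversary.*

*Proof.* We construct a matrix $V$ that is a descent direction at every accurate $W$.

*Step 1: consequences of accuracy.* Let $W$ be accurate. Call a cluster *clean* if the error of $W$ on its main examples is below $0.4$. More than $5/8$ of the clusters are clean, because $\frac23\cdot\frac38\cdot0.4=\frac1{10}$. For a clean cluster $j$ and every $a\ne1$,

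$$(w_1-w_a)\cdot o_j>\frac{\|w_1-w_a\|}{28\sqrt d}.\tag{11}$$

Otherwise the error in that cluster would be at least $\Pr(\xi_1\le-1/(4\sqrt d))\ge0.4$.

*Step 2: a typical sample.* The *load* of a triple is the number of its clusters plus the number of main sample points in them. Its expectation is at most $4n/k\le36(r+n/L)$. Call a triple *light* if its load is at most $T$. Call a cluster *marked* if its triple is light and it contains at least $\nu n/(2N)$ rare sample points.

By the Markov and Chebyshev inequalities, a cluster is unmarked with probability at most $36\cdot10^{-5}+4/(\nu r)\le10^{-3}$. So with probability at least $0.992$, at least $7/8$ of the clusters are marked.

For a light triple $I$, put

$$h_I=\sum_js_j-\sum_i\xi_i,$$

where $j$ runs over its clusters and $i$ over the main sample points in them. Let $\omega$ be any of the vectors $s_j$, $\xi_i$, $o$, or the unit direction of a nonzero extra input. Let $[\omega]_I\in\{0,\pm1\}$ be its coefficient in this sum.

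Condition on the kinds and clusters of the sample points, and on $\omega$. The remaining terms of $h_I$ are independent uniform unit vectors, so

$$\Pr\big(|h_I\cdot\omega-[\omega]_I|>\kappa\big)\le2e^{-\kappa^2d/(2T)}\le2n^{-4}.$$

There are at most $n(2n+8)$ pairs $(I,\omega)$. Hence with probability at least $0.998$ all these deviations are at most $\kappa$. We assume both events of this step from now on. Neither depends on $W$ or on the adversary. In particular, $\|h_I\|^2\le(1+\kappa)T$.

*Step 3: the direction.* Put $v_a=49h_I+7e$ if $a$ belongs to a light triple $I$, and $v_a=0$ otherwise. Any two rows of $V$ are within distance $D=120\sqrt T$.

Let $x$ be a main or rare sample input. Then $7e\cdot x\in[-5,-1]$. Up to an error of $63\kappa\le1$, the number $49h_I\cdot x$ equals 7 at the rare points of $I$ and 0 at all the others. At a main point in a cluster of $I$, this is because the coefficients of $s_j$ and $\xi_i$ cancel.

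So for $a\in I$ we have $v_a\cdot x\ge1$ at the rare points of $I$, and $v_a\cdot x\le0$ at all other main and rare points. At an extra point, $v_a\cdot x\le56\kappa\|x\|$.

*Step 4: the change in loss.* Fix a sample point $(x,y)$ and $p\in\mathcal S(x,y)$. Let $I$ be the triple of $y$, or $\{y\}$ if $y\le4$. Write $\ell(\bar x,y;W)=\max\{\ell_{\rm in},\ell_{\rm out}\}$, where the two terms maximize over labels inside and outside $I$. With $\theta,\delta$ as in Eq. 10,

$$\Gamma(\bar x):=\min_{a\notin I}(v_y-v_a)\cdot\bar x\ \ge\ \theta\,\Gamma(x)-D\|\delta\|.$$

For $t>0$, adding $tV$ leaves $\ell_{\rm in}$ unchanged and replaces $\ell_{\rm out}$ by at most $\ell_{\rm out}-t\Gamma(\bar x)$. The change in loss therefore satisfies

$$\Delta\ell\le-\min\{(\ell_{\rm out}-\ell_{\rm in})_+,\ t\,\Gamma(\bar x)\}.\tag{12}$$

By Step 3, $\Gamma(x)\ge-56\kappa\|x\|$. So at every sample point, Eq. 10 gives

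$$E_p\Delta\ell\le t(56\kappa K+D\rho).$$

Call a rare sample point a *target* if its cluster is clean and marked. At least $N/2$ clusters qualify, so there are at least $\nu n/4$ targets. At a target, $\Gamma(x)\ge1$, and the numbers $\gamma_a=(w_1-w_a)\cdot x$ for $a\in I$ are positive by Eq. 11. Choose $t>0$ below all these numbers, over all targets. Put $\zeta=\sum_{a\in I}|(w_1-w_a)\cdot\delta|/\gamma_a$. Then

$$(\ell_{\rm out}-\ell_{\rm in})_+\ge\Big(\min_{a\in I}(w_1-w_a)\cdot\bar x\Big)_+\ge t(\theta-\zeta).$$

Eq. 12 now gives $\Delta\ell\le-t(\theta-\zeta-D\|\delta\|)$. By Eqs. 10 and 11, $E\theta\ge1/K$ and $E\zeta\le252K\sqrt d/B$.

These bounds are uniform in $p$. If $F(W)$ is infinite, $W$ is not a minimizer. Otherwise,

$$\frac{F(W+tV)-F(W)}t\le-\frac\nu{4K}+56\kappa K+\frac{252K\sqrt d}B+120\sqrt T\rho.\tag{13}$$

The second term is below $\nu/(8K)$. The last two are at most $C(K,\nu)(r+n/L)\sqrt{\log n}/B$. For small $c$ the right side is negative. □

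*Proof of Theorem 3.1.* Take $K$ from Lemma 3.4, $\nu=\eta/10$, $r=\lceil10^4/\nu\rceil$, and $d$ as above. A small $c$ forces $B$ to be large. Lemma 3.4 deals with every adversary that is not $K$-gentle.

For the gentle ones, use the construction without extra examples. The comparator whose only nonzero row is $w_1^*=7f$ has loss zero on main examples and at most 5 on rare ones. Hence $\mathrm{OPT}_B\le\eta$ for every choice of the $s_j$. By Lemma 3.5 and averaging, all gentle adversaries fail for some such choice.

Finally, suppose $\mathrm{RSVM}_2(\sigma)$ is $K$-gentle. Apply Eq. 7 at $x=0$ with $\bar x=\pm\sigma w$ for a unit vector $w$. This gives $\sigma\le2K/B$. Since $\|\delta\|\le\|\bar x-x\|$, we may replace $\rho$ by $2K/B$ in Eq. 13. The last two terms then become $O_\eta(\sqrt{(1+n/L)\log n}/B)$. □

### 3.3 Extension to tuned adversaries

So far strong and gentle adversaries fail on different distributions, so one might hope to choose the strength by cross-validation. We now defeat all strengths with a single distribution.

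A **chain** is a finite sequence of adversaries, of any length, whose robust losses increase pointwise. Each member must be of one of two types:

* *Mean preserving:* every $p\in\mathcal S(x,y)$ has mean $x$.
* *Symmetric deterministic:* it moves $x$ to any point of $x+\mathcal N$, for a fixed nonempty set $\mathcal N=-\mathcal N$.

Examples are the norm and squared norm adversaries of [11] over a grid of budgets, and adversarial training in any norm over a grid of radii.

**Theorem 3.6.** *For every $\eta\in(0,1/100]$ there are $c,C,n_0>0$ such that the following holds. Suppose that $n\ge n_0$, $L\ge C\log^2n$ and $(\log n+n/L)\sqrt{\log n}\le cB$. Then there is a dimension in which every chain admits a distribution $P$ with $\mathrm{OPT}_B(P)\le\eta$ such that, with probability at least $9/10$, no member of the chain has an accurate minimizer.*

The lower bound of order $BL$ thus persists under any selection rule, up to logarithms, until it reaches $\exp(\Omega(B^{2/3}))$.

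*Proof.* Put $q=\eta/20$, $\nu=\eta/10$, $K_0=300/q$, $K=2K_0+1$ and $r=\lceil10^4\nu^{-1}\log n\rceil$. Take $N,d$ from Sec. 3.2. The hypotheses let us make both $B$ and $N/d$ as large as needed.

*Harsh members.* Call an adversary *harsh* if there are an example $(x,y)$, a distribution $p$ with mean $x$, and a unit vector $e$, such that

$$G_{x,y}(W)\ge E_p\ell(\bar x,y;W)\ \text{ for all }W,\qquad e\cdot x\le0,\qquad\lambda:=E_p(e\cdot\bar x)_+>K_0/B.$$

A member that is not harsh is $K$-gentle. In the mean preserving case, this follows from

$$E(w\cdot\bar x)_+=w\cdot x+E(-w\cdot\bar x)_+.\tag{14}$$

In the deterministic case, take $x=0$ and $p$ uniform on $\pm v$ to see that $\|v\|\le2K_0/B$ for every $v\in\mathcal N$. Eqs. 7 and 8 follow. If no member is harsh, the construction without extra examples finishes the proof.

Otherwise take $(x,y,p,e)$ from the first harsh member. The same data serve all later members, and Eq. 5 holds for each of them with this $p$. Rename the labels so that $y=4$. Choose $e$ to maximize $\lambda$ among unit vectors with $e\cdot x\le0$.

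Let $u=E_p[\bar x\mathbf 1_{e\cdot\bar x>0}]$. Then $e\cdot u=\lambda$, and Eq. 14 gives $\|u\|\le1+\lambda$. Put $g=14u/(B\lambda)$, so that $e\cdot g=14/B$ and $\|g\|\le14/K_0+14/B\le0.1$.

*The distribution.* Choose a unit vector $f$ orthogonal to $e,u,x$, and put

$$x_1=g+3f/7,\qquad x_2=g-3f/7,\qquad x_3=o+2x_2.$$

Use the construction of Sec. 3.2 with these extra examples:

* $(x_1,3)$, $(x_2,3)$ and $(x_3,2)$, each of mass $1/10$;
* $(x,4)$, of mass $q/2$;
* a tie block at $x$ with labels $4,1,2$, each of mass $q$.

For large $B$ they satisfy the conditions of that section.

Let $w^*_1=7f$, $w^*_2=-7f$ and $w^*_3=7f+Be/2$, with all other rows zero. For $B\ge42$, this comparator has norm at most $B$. It has loss zero on the main examples and on the three examples of mass $1/10$. Its loss is 1 on the examples at $x$ and at most 5 on rare examples. So $\mathrm{OPT}_B\le5\nu+3.5q\le\eta$.

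*A typical sample.* With probability at least $0.95$, the conclusion of Lemma 3.5 holds together with the following.

1. Every extra component and every rare pair $(o_j,a)$ has frequency within 10% of its mass. This is Chernoff's bound, since each rare pair has expected count at least $\nu r/3$.
2. Every closed halfspace through the origin contains at least $0.4N$ of the $s_j$. This is the Vapnik–Chervonenkis theorem [17], since these halfspaces have VC dimension $d$ and $N/d$ is large.
3. The vector $\frac1n\sum_{i\text{ main}}(s_{j(i)}+\xi_i)/7$, where $j(i)$ is the cluster of sample point $i$, has norm at most $1/(28\sqrt d)$. This is Markov's inequality, since its expected squared norm is at most $3/(49N)$.

Lemma 3.5 deals with the gentle members. It remains to show that $F(W)>1$ for every harsh member and every accurate $W$.

*Harsh members prefer zero.* Put $\alpha=w_3-w_1$ and $\beta=w_1-w_2$. An accurate $W$ classifies the three examples of mass $1/10$ correctly, so

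$$\gamma_1=\alpha\cdot x_1,\qquad\gamma_2=(\alpha+\beta)\cdot x_2,\qquad\gamma_3=-\beta\cdot x_3$$

are positive. Since $5/8+0.4>1$, some clean cluster has $\beta\cdot s_j\le0$. Eq. 11 then gives $\gamma_0:=\beta\cdot o>\|\beta\|/(28\sqrt d)$. Direct substitution shows that

$$\gamma_0+2\gamma_1+2\gamma_2+\gamma_3=4\,\alpha\cdot g.\tag{15}$$

In particular, $\alpha\cdot g>0$.

We add up the contributions to $F(W)-1$:

* The rare examples form tie blocks, so they contribute at least zero.
* The main examples contribute at least $-2\gamma_0$, by Eq. 4 with competitor 2 and property 3.
* The three examples of mass $1/10$ contribute at least $-\gamma_1-\gamma_2-\gamma_3$.
* The examples at $x$ contribute at least $0.45q\,\alpha\cdot u$, by Eqs. 5 and 6.

Using Eq. 15 and $B\lambda>K_0$,

$$F(W)-1\ge\Big(\frac{0.45qK_0}{14}-8\Big)\alpha\cdot g>0.$$

So $W$ is not a minimizer. Averaging over the $s_j$ gives one distribution with the required property. □

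### 3.4 Solving the optimal adversary

Eq. 10 says that a useful adversary, apart from rescaling, has displacement $O(1/B)$ in each direction. It is natural to allow all such perturbations, and $\mathcal S_{\rm ell}$ does this up to a constant. Taking $A$ of rank one shows that its members satisfy $E|w\cdot(\bar x-x)|\le\sigma\|w\|$. Conversely, by the Gaussian identity used for Eq. 10, this directional bound implies the constraint of $\mathcal S_{\rm ell}$ with budget $\sqrt{\pi/2}\,\sigma$.

The corresponding regularizer is

$$\Pi(W)^2=\min_{M,\,b}\big\{\operatorname{tr}M:\ M\succeq(w_a-b)(w_a-b)^\top\text{ for all }a\big\}.\tag{16}$$

This is the least sum of squared semi-axes of an ellipsoid containing all the weight vectors. Taking $b=0$ and $M=W^\top W$ shows that $\Pi(W)\le\|W\|_F$. With two labels, $\Pi(W)=\|w_1-w_2\|/2$, so the next theorem again gives the binary SVM.

**Theorem 3.7.** *For the adversary $\mathcal S_{\rm ell}(\cdot\,;\sigma)$, we have $G_{x,y}(W)=\ell(x,y;W)+\sigma\,\Pi(W)$.*

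*Proof.* Let $M,b$ be optimal in Eq. 16. Put $\tilde w_a=w_a-b$. Each $\tilde w_a$ lies in the image of the unit ball under $M^{1/2}$, so

$$\ell(x+\delta,y;W)\le\ell(x,y;W)+\|M^{1/2}\delta\|-\tilde w_y\cdot\delta.$$

Taking expectations gives the upper bound. If $\Pi=\Pi(W)$ is zero, we are done.

Otherwise, Eq. 16 is a strictly feasible convex program. Its optimality conditions give multipliers $Q_a\succeq0$ with

$$\sum_aQ_a=I_d,\qquad\sum_aQ_a\tilde w_a=0,\qquad\sum_a\tilde w_a^\top Q_a\tilde w_a=\Pi^2.$$

Put $\delta_a=\sigma Q_a\tilde w_a/\Pi$. Then $\sum_a\delta_a=0$ and $\sum_aw_a\cdot\delta_a=\sigma\Pi$. For every matrix $A$, the Cauchy–Schwarz inequality gives

$$\sum_a\|A\delta_a\|\le\frac\sigma\Pi\sum_a\|AQ_a^{1/2}\|_F\,\|Q_a^{1/2}\tilde w_a\|\le\sigma\|A\|_F.$$

Let $\bar x=x+\delta_a/t$ with probability $t$ for each $a$, and $\bar x=x$ otherwise. This distribution belongs to $\mathcal S_{\rm ell}(x;\sigma)$. Its expected loss is at least

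$$(1-Lt)\,\ell(x,y;W)+\sum_a(w_a-w_y)\cdot(tx+\delta_a),$$

which tends to $\ell(x,y;W)+\sigma\Pi$ as $t\to0$. □

By Schur complements, $\Pi(W)$ is also the minimum of $(\operatorname{tr}M+t)/2$ over $M,b,t$ subject to

$$\begin{pmatrix}M&w_a-b\\(w_a-b)^\top&t\end{pmatrix}\succeq0\quad\text{for all }a.$$

Training is therefore a semidefinite program of polynomial size. For $\sigma>0$ a minimizer exists, because $F$ is continuous and is coercive up to a common translation of the rows.

*Proof of Theorem 3.2.* Put $R=B/\epsilon$ and $\tau=\epsilon/14$. Every minimizer has $\Pi(W)\le R$, since $F(W)\le1$.

We use the covering argument of Zhang [20]. Let $\psi_1,\dots,\psi_J$ lie in a Euclidean unit ball. For $\|w\|\le R_0$, the list $(w\cdot\psi_i)_i$ is within $\tau$, in every coordinate, of one of at most $(2J+1)^{R_0^2/\tau^2}$ fixed lists. To see this, start at zero and add $\pm\tau\psi_i$ whenever coordinate $i$ is off by more than $\tau$. Each step reduces the squared distance to $w$ by at least $\tau^2$.

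Fix $2n$ examples. We construct a family $\mathcal H$ of sets of indices such that every $W$ with $\Pi(W)\le R$ has some $H\in\mathcal H$ with

$$\{i:m_W(z_i)\le0\}\subseteq H\subseteq\{i:m_W(z_i)<\epsilon\}.\tag{17}$$

After a translation, the rows of $W$ lie in the image of the unit ball under a matrix $A\succeq0$ with $\|A\|_F\le R$.

*Reducing the labels.* This ellipsoid has Gaussian width $E\|AZ\|\le R$. By Sudakov's inequality [17], it can be split into at most $\exp(C_0R^2/\tau^2)$ cells of diameter at most $\tau$, where $C_0$ is absolute. Keep two labels from each cell, or all of its labels if it has fewer. The resulting set $Y$ has size at most

$$\Lambda=\min\{L,\ 2\exp(C_0R^2/\tau^2)\}.$$

If $y\notin Y$, then $m_W(x,y)\le\tau$. If $y\in Y$, the margin computed within $Y$ lies between $m_W(x,y)$ and $m_W(x,y)+\tau$.

Number the elements of $Y$. Record $|Y|$ and, for each element, which label of the $2n$ examples it equals, if any. There are at most $\Lambda(2n+1)^\Lambda$ possible records.

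*Approximating the scores.* At most $R$ eigenvalues of $A$ exceed $\sqrt R$. So we can write $w_a=U\beta_a+w_a'$, where $U$ has $\lfloor R\rfloor$ columns, $\|U\|_F\le R$, $\|\beta_a\|\le1$ and $\|w_a'\|\le\sqrt R$. For $a\in Y$ we make three approximations, each changing a score by at most $\tau$.

1. Round $\beta_a$ to a point $\tilde\beta_a$ of a $(\tau/R)$-net of the unit ball. There are at most $(3R/\tau)^{R\Lambda}$ choices in total.
2. Apply the covering argument to $U$ and the matrices $x_i\tilde\beta_a^\top$. There are at most $(4n\Lambda+1)^{R^2/\tau^2}$ choices.
3. Apply it to each $w_a'$ and the vectors $x_i$. There are at most $(4n+1)^{\Lambda R/\tau^2}$ choices in total.

Let $H$ consist of the indices whose label is outside $Y$, or whose approximate margin within $Y$ is at most $7\tau$. Approximate margins are off by at most $6\tau$, and $13\tau<\epsilon$, so Eq. 17 holds. Under the hypothesis on $n$, the counts give

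$$\log|\mathcal H|\le C_\epsilon(B^2+B\Lambda)\log n.$$

*Concluding.* We use the usual symmetrization for margin bounds [1]. Suppose that for some $W$ with $\Pi(W)\le R$, the error exceeds the fraction of sample points with margin below $\epsilon$ by more than $\epsilon$. Draw a second sample. With probability at least $1/2$, its error rate exceeds that fraction by more than $\epsilon/2$.

By Eq. 17, some $H\in\mathcal H$ then contains over $n\epsilon/2$ more points of the second sample than of the first. Randomly swapping paired points and applying Hoeffding's inequality bounds the probability of the original event by

$$2\exp\big(C_\epsilon(B^2+B\Lambda)\log n-n\epsilon^2/8\big)\le1/20.$$

Let $W^*$ attain $\mathrm{OPT}_B$. Its loss is at most $1+2B$, so with probability at least $19/20$ its empirical loss is at most $\mathrm{OPT}_B+\epsilon$. Since $\sigma\Pi(W^*)\le\epsilon$, every minimizer has empirical hinge loss $\hat\ell\le\min\{1,\mathrm{OPT}_B+2\epsilon\}$. Its fraction of margins below $\epsilon$ is at most $\hat\ell/(1-\epsilon)\le\hat\ell+2\epsilon$. Its error is therefore at most $\mathrm{OPT}_B+5\epsilon$. □

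## 4 Related Work

The closest work is [11], from which we take the model and the questions. The identity in Theorem 3.7 is patterned on the ones proved there. Other links between perturbation and regularization are known for additive noise [4], deterministic adversaries with a shared budget [18], Wasserstein balls [15] and martingale transport [10]. Wasserstein robustness for the multiclass SVM is studied in [8]. Bertsimas and Copenhaver [2] characterize when robust and regularized objectives coincide in regression. A difference between two objectives leaves open whether their minimizers learn equally well, which is the question answered here.

Comparisons with weight decay are known for particular perturbations, including dropout [7] and adversarial training [6]. We know of no earlier lower bound that covers all adversaries. In applying to a whole family of learners, ours is close in spirit to Ng's bound for rotation invariant algorithms [13], although we assume no symmetry. The bounds in [3, 19] concern robustness at test time, whereas our test points are unperturbed.

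The dependence of multiclass margin bounds on $L$, for block and Schatten norms, is studied in [9]. Measuring perturbations one direction at a time appears in the parameter heuristic of [11] and in max-sliced Wasserstein robustness for regression [12]. Up to centering, $\Pi$ is the 2-summing norm of $W$ as a map from $\ell_2$ to $\ell_\infty$, and the duality in Theorem 3.7 is a finite dimensional form of Pietsch's theorem [14].

## 5 Discussion

We determined, up to logarithms and constants in the exponent, how many examples multiclass hinge loss minimization needs when its only regularization is an adversary. This has three consequences.

First, the adversarial interpretation of the binary SVM does not extend to the standard multiclass SVM. Once $L$ is much larger than $B$, no adversary reproduces even its learning guarantee, and tuning the perturbation size does not repair this.

Second, the $\ell_{2,\infty}$ penalty of [11] is not the best that an adversary can offer against Frobenius bounded comparators. Limiting the displacement in each direction, in place of its total length, saves a factor of about $\min\{B,L\}$ in the range of the table.

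Third, there is essentially no further gain to be had in the worst case. Label dependent, location dependent and non-normed perturbations are all subject to the same lower bound.

Several questions remain. Our proofs use the maximum in the hinge loss, and we make no claim about the log-loss. They do not cover adversaries that change labels or share a budget between examples. We have not optimized the constants or the dependence on $\epsilon$. Finally, for tuned adversaries with unrestricted labels, our bounds leave a gap between $\exp(\Omega(B^{2/3}))$ and $\exp(O(B^2))$.
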